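# A SHORT REGRET ANALYSIS OF ZOOMING WITH CROSS-LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Performative prediction with changing objectives reduces to Lipschitz bandits with cross-learning, where the CL-ZOOMING algorithm has regret $\tilde O(T^{(d+1)/(d+2)})$ in cross-context zooming dimension $d$. We give a short, self-contained proof of this theorem. Earlier analyses of zooming sort actions by their sub-optimality gaps, which here vary with the context. We sort them by how often they are played. The contexts then drop out of the accounting, and the bound follows from two lemmas and one integral, with a leading constant independent of the ambient dimension. We also give a short proof of the matching lower bound.

## 1 INTRODUCTION

In performative prediction (Perdomo et al., 2020), deploying a model $\theta$ changes the data distribution to $\mathcal D(\theta)$. Jagadeesan et al. (2022) treat the search for a good model as a bandit problem. Anonymous (2026) lets the loss vary with a context, and observes that one sample evaluates the deployed model under every loss. The main theorem of that paper (its Theorem 1) bounds the regret of a zooming algorithm that shares observations across contexts.

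**The problem.** The simplest analysis of zooming that we know is that of Kleinberg et al. (2008, Section 2), also presented by Slivkins (2019, Section 4.3). After establishing optimism, it converts each action's gap into a bound on its number of plays and a bound on its distance to other actions. It then groups actions into dyadic gap classes and treats the gaps below a tuned cutoff separately.

With contexts, an action has many gaps. Anonymous (2026) therefore nests two dyadic decompositions: one sorts actions by their smallest gap, and the other sorts the plays of each action by the current gap. Can the gap classes be avoided?

**Our contributions.** We label each action, in hindsight, by its total number of plays. This one number bounds the action's total regret, bounds its confidence radius from below, and certifies that it is near-optimal in some context.

- We prove the **upper bound** for CL-ZOOMING (Section 3.3; the whole proof is Appendix A). It uses no gap classes and neither of the two conversions above, so it has fewer steps than the classical argument even for one context. The only outside result it needs is Hoeffding's lemma.
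- We obtain the **absolute constant** asserted in the theorem. The original proof carries a factor $(D+3)^{1/(d+2)}$ in ambient dimension $D$.
- We prove the **matching lower bound** (Section 3.4) without Fano's inequality or the Varshamov–Gilbert bound, and for every real $d\ge1$.

We do not revisit ZOOC, the second algorithm of Anonymous (2026).

## 2 BACKGROUND AND HYPOTHESES

Throughout, $\Theta=[0,1]^D$ carries the Euclidean norm, $T\ge2$, and the contexts $c_1,\dots,c_T\in\mathcal C$ are fixed in advance. The setting is that of Anonymous (2026).

**Problem CBCL** (Continuous bandit with cross-learning). *In round $t$, the learner sees $c_t$, plays $\theta_t\in\Theta$, and is shown $M_t(c)\in[0,1]$ for every $c\in\mathcal C$. Given $\theta_t$ and the past, $M_t(c)$ has mean $m(\theta_t,c)$. The gap and the regret are*

$$\Delta(\theta,c)=\sup_{\theta'\in\Theta}m(\theta',c)-m(\theta,c),\qquad \mathcal R_T=\sum_{t\le T}\Delta(\theta_t,c_t).$$

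**Assumption 1** (Lipschitz reward). *For a known $L>0$, every $m(\cdot,c)$ is $L$-Lipschitz.*

**Relation to earlier analyses.** Cross-learning was introduced by Balseiro et al. (2019), whose analysis for finitely many actions goes through a linear program. We take the optimism argument, and the use of the activation rule to separate actions, from Kleinberg et al. (2008). Summing confidence radii over the plays of an action is a standard device; see Wang et al. (2020) for its use in Lipschitz bandits.

Counting by scale is also familiar for algorithms whose cells are created with a dyadic radius (Bubeck et al., 2011; Slivkins, 2011), and this is the closest precedent for our argument. The actions of CL-ZOOMING come with no such scale, and our point is that the final number of plays supplies one. Potfer and Perchet (2026) bound the regret of a phased algorithm by an integral over the action space, which they derive by peeling over gap levels.

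**Notations.** Let $\mathcal C_T=\{c_1,\dots,c_T\}$, $\Theta_{c,r}=\{\theta:\Delta(\theta,c)\le r\}$ and $\Theta^\cup_r=\bigcup_{c\in\mathcal C_T}\Theta_{c,r}$. We write $N_\rho(A)$ for the maximum number of points of $A$ with mutual distances at least $\rho$, and $e_1,\dots,e_D$ for the standard basis.

## 3 CONTINUOUS BANDIT WITH CROSS-LEARNING

### 3.1 THE CL-ZOOMING ALGORITHM

Let $\mathcal G=\{0,\frac1G,\dots,1\}^D$ with $G=\lceil\sqrt{DT}\rceil$, and set

$$\beta=2(D+3)\log T,\qquad \eta=\frac{L}{2\sqrt T}.$$

Every point of $\Theta$ is within $\eta/L$ of the grid. Let $n_t(x)$ count the plays of $x$ before round $t$, and let $\widehat m_t(x,c)$ be the average of $M_s(c)$ over these plays. The confidence radius is

$$r_t(x)=\min\Big\{1,\sqrt{\beta/\max\{1,n_t(x)\}}\Big\}.$$

An active action $x$ *covers* $\theta$ if $L\|\theta-x\|<r_t(x)$.

**Algorithm 1** (CL-ZOOMING; Anonymous, 2026). Start with no active action. In round $t$:

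1. If some uncovered point has a nearest grid point that is not yet active, activate and play that grid point.
2. Otherwise, play an active $x$ maximizing $\widehat m_t(x,c_t)+2r_t(x)$.

The words "not yet active" are absent from the original pseudocode, but its analysis presumes them (see the proof of Lemma 3 there). They have no effect when $L^2<4\min\{\beta,T\}$, hence for all large $T$. In that case every radius exceeds $\eta$, so an active grid point covers all points to which it is nearest.

### 3.2 ZOOMING DIMENSIONS

**Definition 1** (Anonymous, 2026). *An instance has $L$-cross-context zooming dimension at most $d\ge0$, with multiplier $\alpha$, if*

$$N_{r/12}(\Theta^\cup_{Lr})\le\alpha r^{-d}\quad\text{for all }r\in(0,1].$$

*The $L$-uniform zooming dimension is defined by imposing this bound on each $\Theta_{c,Lr}$, $c\in\mathcal C_T$, separately.*

### 3.3 UPPER BOUND ON THE REGRET

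**Theorem 1** (Regret upper bound). *Suppose that Assumption 1 holds and that the $L$-cross-context zooming dimension is at most $d$ with multiplier $\alpha$. Put*

$$B=(\alpha\log T)^{\frac1{d+2}}\,L^{\frac d{d+2}}\,T^{\frac{d+1}{d+2}}.$$

*For every $T\ge2$, Algorithm 1 satisfies*

$$\mathbb E[\mathcal R_T]\le300B+1100L\sqrt T+\kappa\log T+1,\tag{1}$$

*where $\kappa=0$ if $L\ge1$, and $\kappa=1200N_{1/12}(\Theta)/L$ otherwise. In particular, $\mathbb E[\mathcal R_T]\le CB$ for an absolute constant $C$ and all $T\ge T_0(L,D,d)$.*

The bound $CB$ is Theorem 1 of Anonymous (2026). That statement has no condition on $T$, but its proof assumes that $T$ is large. The proof also needs $L\ge1$, since it uses Definition 1 at radii up to $1/L$. Appendix C checks that (1) gives $CB$ throughout that range, and for *every* $T\ge2$ when $L\ge1$ and $D\ge2$. It also shows that in general the bound $CB$ is false without a condition on $T$.

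*Sketch of proof.* By optimism, the $k$-th play of an action costs $O(\sqrt{\beta/k})$ in any context. Give an action played $n$ times the label $\gamma\approx\sqrt{\beta/n}$. Its plays cost $O(\gamma)$ on average, and its last play places it in $\Theta^\cup_{O(\gamma)}$. Its radius never falls below order $\gamma$, so actions with labels near $u$ form a packing of $\Theta^\cup_{O(u)}$. They therefore occupy $\tilde O(u^{-d-2})$ rounds, and also at most $T$ rounds. Integrating the smaller bound over $u$ gives the result. Appendix A has the full proof. □

### 3.4 LOWER BOUND

The next statement is Theorem 2 of Anonymous (2026), whose construction covers integer $d$.

**Theorem 2** (Lower bound). *Let $d\ge1$, $D=\lceil d\rceil$, and let $T$ be large enough in terms of $d$. There is a deterministic context sequence for which every algorithm has, on some instance with $L=1$,*

$$\mathbb E[\mathcal R_T]\ge\frac{T^{(d+1)/(d+2)}}{192\sqrt D}.$$

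*The instance has uniform zooming dimension $0$ and cross-context zooming dimension at most $d$, with multipliers depending only on $d$.*

*Sketch of proof.* As in the original construction, each context hides one bit in its own small cube. The cubes share $T$ plays, so a typical cube gets too few to reveal its bit. Flipping one bit at a time turns this directly into regret. Appendix B has the full proof. □

## 4 CONTEXTUAL BANDIT WITH PERFORMATIVE FEEDBACK

Suppose that playing $\theta_t$ reveals $Z_t\sim\mathcal D(\theta_t)$, and that regret is measured by the risks $\mathcal{PR}_c(\theta)=\mathbb E_{Z\sim\mathcal D(\theta)}[\ell_c(Z,\theta)]$ for known losses $\ell_c\in[0,1]$. We recover Corollary 1 of Anonymous (2026) by the same reduction.

**Corollary 1.** *Let each $\ell_c$ be $L_z$-Lipschitz in $z$ and $L_\theta$-Lipschitz in $\theta$, and let $\mathcal D$ be $\epsilon$-Lipschitz for the Wasserstein-1 distance $\mathcal W$. Then Theorem 1 bounds the performative regret, with $L=L_\theta+\epsilon L_z$.*

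*Proof.* Take $M_t(c)=1-\ell_c(Z_t,\theta_t)$. As in Jagadeesan et al. (2022), coupling the two distributions gives

$$|\mathcal{PR}_c(\theta)-\mathcal{PR}_c(\theta')|\le L_\theta\|\theta-\theta'\|+L_z\mathcal W(\mathcal D(\theta),\mathcal D(\theta'))\le L\|\theta-\theta'\|.\qquad\square$$

## 5 CONCLUSION

The extra layer in the analysis of CL-ZOOMING came from indexing actions by gaps. Once they are indexed by their numbers of plays, many contexts are no harder to analyze than one. The union in the cross-context zooming dimension also has a direct explanation: each action is near-optimal in the context of its last play.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

## A PROOF OF THE REGRET UPPER BOUND (THEOREM 1)

Let $n(x)$ be the total number of plays of $x$. Define the label $\gamma(x)$ of a played action, and the number $W(u)$ of rounds spent on labels near $u$, by

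$$g(k)=\min\Big\{1,\ \eta+\sqrt{10\beta/k}\Big\},\qquad\gamma(x)=g(n(x)),\qquad W(u)=\#\{t:\ u\le\gamma(\theta_t)\le1.1u\}.$$

**Lemma 1** (Optimism). *On an event $\mathcal E$ of probability at least $1-1/T$, we have $\Delta(\theta_t,c_t)\le g(k)$ whenever round $t$ is the $k$-th play of $\theta_t$.*

**Lemma 2** (Packing). *On $\mathcal E$, for $100\eta\le u\le1$ and $r=\min\{1,1.2u/L\}$,*

$$W(u)\le\frac{44\log T}{u^2}\,N_{r/12}(\Theta^\cup_{1.2u}).$$

*Proof of Theorem 1.* Work on $\mathcal E$. Since $\sum_{k\le n}k^{-1/2}\le2\sqrt n$, we have $\sum_{k\le n}g(k)\le2ng(n)$. Lemma 1 thus gives

$$\mathcal R_T\le2\sum_xn(x)\gamma(x)=2\sum_{t\le T}\gamma(\theta_t)=22\int_0^1W(u)\,du.\tag{2}$$

The last equality holds because a round with label $\gamma$ is counted for $u\in[\gamma/1.1,\gamma]$, an interval of length $\gamma/11$.

If $1.2u\le L$, Definition 1 bounds the packing number in Lemma 2 by $\alpha(L/u)^d$. The same bound holds if $1.2u>L\ge1$, since then $r=1$ and $\Theta^\cup_L=\Theta$. In both cases, for $u\ge100\eta$,

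$$W(u)\le T\,(u_*/u)^{d+2},\qquad\text{where }u_*=\big(44\alpha L^d\log T/T\big)^{1/(d+2)}.$$

In the remaining case, $L<1$ and $u>L/1.2$, we bound the packing number by $N_{1/12}(\Theta)$. As $\int_{L/1.2}^\infty u^{-2}du=1.2/L$, these $u\ge100\eta$ contribute at most $\kappa\log T$ to (2). Using also $W(u)\le T$ for all $u$, we get

$$\mathcal R_T\le22T\Big(100\eta+\int_0^\infty\min\{1,(u_*/u)^{d+2}\}\,du\Big)+\kappa\log T\le1100L\sqrt T+44Tu_*+\kappa\log T.$$

Now $44Tu_*\le44\sqrt{44}\,B\le300B$, and the complement of $\mathcal E$ adds at most $1$ to the expected regret. This proves (1). Since $\alpha\ge1$, the last three terms of (1) are $o(B)$ as $T\to\infty$, uniformly in $\alpha$. □

### A.1 PROOF OF LEMMA 1

Let $\mathcal E$ be the event that $|\widehat m_t(x,c_t)-m(x,c_t)|\le r_t(x)$ for all $t$ and all previously played $x$. Hoeffding's lemma (Hoeffding, 1963) states that $\mathbb E\,e^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2/8}$ for $Y\in[0,1]$ and real $\lambda$.

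Fix $i,n\le T$ and $c\in\mathcal C_T$. Let $\iota_s$ indicate that round $s$ is among the first $n$ plays of the $i$-th activated action, and put $S=\sum_s\iota_s(M_s(c)-m(\theta_s,c))$. Each $\iota_s$ is determined before $M_s$ is drawn, so applying the lemma round by round gives $\mathbb E\exp(\lambda S-\lambda^2\sum_s\iota_s/8)\le1$. Hence $\mathbb Ee^{\lambda S}\le e^{\lambda^2n/8}$, and Markov's inequality with $\lambda=\pm4\sqrt{\beta/n}$ yields $\mathbb P(|S|>\sqrt{\beta n})\le2e^{-2\beta}$. Estimation errors never exceed $1$, so a union bound over $(i,n,c)$ gives $\mathbb P(\mathcal E)\ge1-2T^3e^{-2\beta}\ge1-1/T$.

Now let round $t$ be the $k$-th play of $\theta_t$. If $k<10$, then $g(k)=1$ and there is nothing to prove. Otherwise the round uses rule 2. A maximizer $\theta^*$ of $m(\cdot,c_t)$ is then covered or has an active nearest grid point. Either way, some active $y$ satisfies $L\|\theta^*-y\|\le r_t(y)+\eta$. On $\mathcal E$,

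$$m(\theta^*,c_t)-\eta\le\widehat m_t(y,c_t)+2r_t(y)\le\widehat m_t(\theta_t,c_t)+2r_t(\theta_t)\le m(\theta_t,c_t)+3r_t(\theta_t).$$

Finally, $3r_t(\theta_t)\le\sqrt{9\beta/(k-1)}\le\sqrt{10\beta/k}$ for $k\ge10$. □

### A.2 PROOF OF LEMMA 2

Let $X$ be the set of played actions with $u\le\gamma(x)\le1.1u$. Lemma 1, applied to the last play of each of them, shows that $X\subseteq\Theta^\cup_{1.1u}$.

For $x\in X$ we have $\sqrt{\beta/n(x)}\ge(u-\eta)/\sqrt{10}\ge0.31u$. Thus $n(x)\le11\beta/u^2$, and $r_t(x)\ge0.31u$ at all times. Any $y$ activated after $x$ lies within $\eta/L$ of a point that $x$ did not then cover. So distinct $x,y\in X$ satisfy

$$L\|x-y\|\ge0.31u-\eta\ge0.3u.$$

Put $\delta=r/12\le0.1u/L$. The points of $X$ are at least $3\delta$ apart, and we use the spare room to cancel the factor $D+3$ in $\beta$. Next to each $x\in X$, add one point $x\pm\delta e_j$ for each $j\le D$, choosing the sign so as to stay in $\Theta$ (possible as $\delta\le1/12$). The resulting $(D+1)|X|$ points are at least $\delta$ apart, and they lie in $\Theta^\cup_{1.2u}$ by Assumption 1. Therefore

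$$W(u)=\sum_{x\in X}n(x)\le\frac{11\beta}{u^2}\cdot\frac{N_\delta(\Theta^\cup_{1.2u})}{D+1}\le\frac{44\log T}{u^2}\,N_\delta(\Theta^\cup_{1.2u}).\qquad\square$$

## B PROOF OF THE REGRET LOWER BOUND (THEOREM 2)

We use Assouad's method (see Yu, 1997). Rigollet and Zeevi (2010) argue similarly for bandits with covariates.

**Instances.** Let $k=\lceil T^{d/(D(d+2))}\rceil$, $K=k^D$ and $\delta=K^{-1/d}/6$. Since $T^{d/(d+2)}\le K\le2^DT^{d/(d+2)}$ and $d\le D\le2d$, for large $T$ we have

$$K\le T,\qquad6k\delta\le1,\qquad36\delta^2T\le K,\qquad\delta\ge T^{-1/(d+2)}/24.$$

Tile $[0,6k\delta]^D$ by $K$ cubes of side $6\delta$ with centres $x_1,\dots,x_K$, and let the contexts cycle through $1,\dots,K$. Put $a=1/(4\sqrt D)$. For $z\in\{\pm1\}^K$, set $y^z_c=x_c+z_c\delta e_1$ and

$$\Delta^z(\theta,c)=a\min\big\{2\|\theta-y^z_c\|,\ \delta+\|\theta-x_c\|\big\},\qquad m^z=\tfrac34-\Delta^z.$$

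Given $\theta_t$, the $M_t(c)$ are independent Bernoulli variables with these means. Each $m^z(\cdot,c)$ is $1$-Lipschitz with values in $[\frac14,\frac34]$, and its gap satisfies

$$\Delta^z(\theta,c)\ge a\|\theta-y^z_c\|.\tag{3}$$

**Dimensions.** By (3), $\Theta_{c,r}$ lies in the ball of radius $r/a$ around $y_c^z$, so $N_{r/12}(\Theta_{c,r})=O_d(1)$. For $r\le\delta$, it follows that $N_{r/12}(\Theta^\cup_r)=O_d(K)=O_d(r^{-d})$. For $\delta\le r\le1$, the set $\Theta^\cup_r$ lies in a cube of side $6k\delta+2r/a$. Its packing number is then $O_d(1+K\delta^Dr^{-D})=O_d(r^{-d})$, because $K\delta^D\le\delta^{D-d}\le r^{D-d}$.

**Regret.** Let $z^c$ be $z$ with bit $c$ flipped, and let $\mathbb P_z$ be the law of the whole interaction. The flip changes only $m^z(\cdot,c)$, by at most $4a\delta\le\delta$. It has no effect where $\|\theta-x_c\|\ge3\delta$, since there the second term attains the minimum. Let $V_c$ count the plays at distance less than $3\delta$ from $x_c$, so that $\sum_cV_c\le T$.

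The chain rule and the Bernoulli bound $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ give $\mathrm{KL}(\mathbb P_z,\mathbb P_{z^c})\le6\delta^2\mathbb E_zV_c$. By Pinsker's inequality $\mathrm{TV}^2\le\mathrm{KL}/2$, the distance $\tau_{z,c}=\mathrm{TV}(\mathbb P_z,\mathbb P_{z^c})$ satisfies $\tau_{z,c}^2\le3\delta^2\mathbb E_zV_c$. Each context occurs at most $2T/K$ times, so

$$\Big(\frac1T\sum_t\tau_{z,c_t}\Big)^2\le\frac2K\sum_c\tau_{z,c}^2\le\frac{6\delta^2T}K\le\frac14.$$

By (3), $\Delta^z(\theta,c)+\Delta^{z^c}(\theta,c)\ge2a\delta$ for every $\theta$. Integrating against the measure $\min(\mathbb P_z,\mathbb P_{z^c})$ gives

$$\mathbb E_z\Delta^z(\theta_t,c)+\mathbb E_{z^c}\Delta^{z^c}(\theta_t,c)\ge2a\delta(1-\tau_{z,c}).$$

Take $c=c_t$, average over $z$ and sum over $t$. The expected regret, averaged over $z$, is at least $a\delta T/2\ge T^{(d+1)/(d+2)}/(192\sqrt D)$. □

## C THE RANGE OF HORIZONS IN THEOREM 1

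This appendix only compares statements and is not used in the proofs above.

**When (1) gives $CB$.** Let $L\ge1$, so that $\kappa=0$. We may assume $B<T$, in which case $B\ge\sqrt{\alpha L^dT\log T}$. Definition 1 at $r=1/L$ gives $\alpha L^d\ge N_{1/(12L)}(\Theta)\ge(12L)^D$. Hence $B\ge1$, and $B\ge L\sqrt T$ if $D\ge2$.

For $D=1$, Appendix A of Anonymous (2026) assumes $2^{j_0}\le\sqrt T/(15L)$, where $2^{j_0}>\frac12\big(T/(64\alpha\beta L^d)\big)^{1/(d+2)}$. With $\beta=8\log T$, this implies $L\sqrt T\le4B$.

**Some condition is necessary.** Both examples have one context and $d=0$.

- *Large $L$.* Take $D=1$, $T=G^2$, $L=2G$ and $m(\theta)=\max\{0,1-L|\theta-\frac1{2G}|\}$. The reward vanishes on the grid, so $\mathcal R_T=T$. The multiplier $\alpha=12L+1$ is valid, so $B=O(T^{3/4}\sqrt{\log T})$.
- *Small $L$.* Take $L=\frac12$, $m(\theta)=\max\{0,1-\|\theta\|/2\}$ and $T=100^D$. The multiplier $\alpha=25^D$ is valid, so $B=o(T)$ as $D\to\infty$. For large $D$, a ball of radius $2$ has volume below $1/T$, so every round activates a new action. These actions are at least $1$ apart, so at most $3^D$ of them lie in the unit ball. Thus $\mathcal R_T\ge(T-3^D)/2$.
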